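# Lifted Edgeworth Accountant: Differential Privacy Composition in Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical privacy accountants summarize a composition by a few cumulants, but their error cannot be prescribed. Numerical accountants reach any accuracy $\eta$, but their arrays have size polynomial in $1/\eta$. We determine how much information is really needed. For the optimal composition of arbitrarily many heterogeneous $(\varepsilon_i,\delta_i)$-differentially private mechanisms, the answer is
$$\exp\big(\Theta(\sqrt{\log(1/\eta)})\big)\ \text{bits}.$$
The upper bound comes from an Edgeworth expansion of every order, with an explicit finite-sample error and no Cramér condition. It sets aside a few mechanisms and lifts the privacy losses of the others to a low-dimensional space found by lattice reduction. This yields a deterministic one-pass accountant whose memory and update time are $\exp(O(\sqrt{\log(1/\eta)}))$. It also shows that every such composition is $\eta$-close to one containing only that many distinct mechanisms. The accountant extends to Laplace, discrete Gaussian and subsampled Gaussian noise.

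*Keywords:* Differential Privacy, Privacy Accounting, Edgeworth Expansion, Lattice Reduction, Metric Entropy

## 1 Introduction

A system with differential privacy (DP) is usually assembled from many private steps, and its guarantee is the privacy curve $\delta(\varepsilon)$ of their composition. Even when each step is described by just two numbers $(\varepsilon_i,\delta_i)$, computing the optimal guarantee exactly is #P-hard [15]. An accountant therefore keeps a summary of the steps and recovers an approximate curve from it.

The Edgeworth Accountant of Wang, Gao, Zhang, Shen, Su and Wu [19] uses a very small summary: a few cumulants of the privacy-loss log-likelihood ratios (PLLRs). For $m$ comparable mechanisms, its certified error is of order $m^{-1/2}$, or $1/m$ under smoothness assumptions. Its authors ask for finite-sample bounds of higher order, and for a principled way to combine the method with numerical accountants. Those accountants [9, 10, 13] reach any accuracy, at the price of storing a discretized distribution.

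Adding a few more cumulants does not close this gap. The curve of $m$ copies of an $m^{-1/2}$-DP guarantee has corners whose size and spacing are both of order $m^{-1/2}$. No function with bounded third derivative approximates it to $o(1/m)$. When the $\varepsilon_i$ differ, the corners depend on approximate integer relations among them.

We show that the remedy is to take cumulants of a different random variable. After a few mechanisms are set aside, all the relevant arithmetic fits into a space of small dimension. We lift each remaining PLLR to a random vector in that space and add up joint cumulants. The resulting *Lifted Edgeworth Accountant* (LEA) has a summary smaller than any power of $1/\eta$. Its size is optimal up to the constant in the exponent.

Section 2 sets up the problem, and Section 3 expresses privacy curves through a symmetrized PLLR. Section 4 constructs the accountant, Section 5 proves its optimality, and Section 6 concludes. Proofs are in the appendices.

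### 1.1 Motivating applications

**Federated analytics.** A device may take part in a long sequence of tasks, each with its own privacy parameters. Its ledger should stay small without rounding away the benefit of optimal composition.

**High-precision accounting.** The analysis of the 2020 U.S. Census in [17] composes heterogeneous discrete mechanisms with tolerance $10^{-35}$. At such tolerances, the dependence on $\eta$ is the main cost of accounting.

### 1.2 Related work

**Analytical accountants.** The Gaussian [6], Edgeworth [19] and saddle-point [1] approximations have certified errors determined by the instance. Inversion of the characteristic function is exact [20], but needs the whole function. Su, Su and Wang [17] accelerate the inversion by discarding frequencies at which that function is negligible. We discard such frequencies too, and compress the function on those that remain.

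**Numerical accountants.** Murtagh and Vadhan [15] gave a polynomial-time approximation scheme for optimal composition. Faster algorithms use the fast Fourier transform (FFT) [9, 10, 13]. Table 1 compares their published bounds with ours.

| Method | Accuracy can be prescribed | Size of summary |
|---|---|---|
| Gaussian, Edgeworth [6, 19] | No | $O(1)$ |
| FFT [10] | Yes | $\widetilde O(\sqrt m/\eta)$ |
| Evolving discretization [9] | Yes | $\widetilde O(1/\eta)$ |
| **LEA** | Yes | $\exp(O(\sqrt{\log(1/\eta)}))$ |
| **Lower bound, in bits** | | $\exp(\Omega(\sqrt{\log(1/\eta)}))$ |

*Table 1: Composition of $m$ heterogeneous $(\varepsilon_i,\delta_i)$-DP guarantees. The entries for [9, 10] are for comparable mechanisms with bounded total budget, and omit logarithms of $m/\eta$.*

**Sums of discrete variables.** Dolgopyat and Hafouta [5] obtain expansions of all orders for uniformly bounded integer-valued summands. Diakonikolas, Kane and Stewart [4] show that a Poisson binomial distribution is $\eta$-close to one with $O(\log(1/\eta))$ distinct parameters. This is the closest precedent we know for our sparsification theorem. In both works the summands lie on one known lattice, whereas our $\varepsilon_i$ are arbitrary real numbers.

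**Tools.** Peeling off dissociated sets is a standard device in additive combinatorics [2], and dissociation underlies inverse Littlewood–Offord theory [18]. Our online peeling resembles the forest decomposition of [16]. The good behavior of LLL reduction [14] on lattices of small determinant is known [3, 7], and Lemma 4.3 is a version of it. Lemma B.1 adapts an argument of Eisenbrand and Shmonin [8].

### 1.3 Our contributions

**Finite-sample expansions of every order.** Theorem 4.5 covers heterogeneous mechanisms, whether discrete or continuous. For any fixed $A,\gamma>0$, it reaches accuracy $m^{-A}$ with a bounded number of cumulants while treating only $m^\gamma$ mechanisms exactly.

**A subpolynomial accountant.** For $(\varepsilon_i,\delta_i)$-DP guarantees, memory and update time are $\exp(O(\sqrt{\log(1/\eta)}))$, independently of $m$ (Corollary 4.6).

**Sparsification.** Every such composition is reproduced to accuracy $\eta$ by repeating $\exp(O(\sqrt{\log(1/\eta)}))$ of its own mechanisms (Theorem 4.7).

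**A matching lower bound.** No summary of any kind does better, even for nearly identical pure DP mechanisms with total budget at most $1$ (Theorem 5.1).

## 2 Preliminaries and Problem Setup

**Definition 2.1.** The *privacy curve* of a pair of distributions $(P,Q)$ with densities $p,q$ is
$$\delta(\varepsilon)=\sup_{O}\{Q(O)-e^\varepsilon P(O)\}=1-\int\min(q,e^\varepsilon p),\qquad\varepsilon\in\mathbb R.$$
The pair *dominates* a mechanism if this curve bounds the curve of its output distributions on every ordered pair of neighboring datasets.

The curve carries the same information as the trade-off function of $f$-DP [6].

**Fact 1** (Composition [6, 20]). If $(P_i,Q_i)$ dominates the $i$-th mechanism, then $(\prod P_i,\prod Q_i)$ dominates their adaptive composition. This is tight in general.

**Fact 2** (Approximate DP [11, 15]). A mechanism is $(\varepsilon_0,\delta_0)$-DP if and only if it is dominated by the following pair. The distribution $P$ has masses
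$$\Big(\delta_0,\ \frac{(1-\delta_0)e^{\varepsilon_0}}{1+e^{\varepsilon_0}},\ \frac{1-\delta_0}{1+e^{\varepsilon_0}},\ 0\Big),$$
and $Q$ has the same masses in reverse order.

We identify mechanisms with their pairs. The pairs do not depend on the outputs, and the accountant sees them one at a time.

**Definition 2.2.** An estimate $\widehat\delta$ has *accuracy* $\eta\in(0,1/2]$ if $|\widehat\delta(\varepsilon)-\delta(\varepsilon)|\le\eta e^{\varepsilon/2}$ for all $\varepsilon\in\mathbb R$.

Accuracy $\eta^2$ gives additive error $\eta$ for all $\varepsilon\le2\log(1/\eta)$, and squaring $\eta$ changes only the constants in our exponents. Arithmetic and elementary functions have unit cost, except in Section 5, where we count bits.

## 3 Midpoint Log-likelihood Ratios

The PLLRs of [19] are the log-likelihood ratio under $P$ and under $Q$. We use one variable halfway between them.

**Definition 3.1.** The *affinity* of $(P,Q)$ is $\rho=\int\sqrt{pq}$. Its *midpoint PLLR* $Z$ is $\log(q/p)$ evaluated at a sample from $\sqrt{pq}/\rho$. We write $\varphi(t)=\mathbb Ee^{\mathrm itZ}$ and $H=\rho\varphi$, with $H=0$ if $\rho=0$.

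The function $H$ is the classical Hellinger transform at order $\frac12+\mathrm it$, and it multiplies under composition. The next formula is a variant of the inversion formulas in [1, 20].

**Proposition 3.2.** *Let $F(\varepsilon)=e^{-\varepsilon/2}(1-\delta(\varepsilon))$ and $\lambda=\log(1/\rho)$. Then*
$$F(\varepsilon)=\rho\,\mathbb Ee^{-|Z-\varepsilon|/2}=\frac1{2\pi}\int_{\mathbb R}\frac{H(t)e^{-\mathrm it\varepsilon}}{t^2+1/4}\,dt,\tag{3.1}$$
$$|\mathbb EZ|\le2\lambda,\qquad\mathbb EZ^2\le8\lambda+4\lambda^2.\tag{3.2}$$

Exchanging $P$ and $Q$ replaces $F(\varepsilon)$ by $F(-\varepsilon)$, so one estimate of $F$ covers both orders.

### 3.1 From transforms to privacy curves

Suppose $|\widehat H-H|\le\Delta$ on $[-T,T]$, and put
$$\widehat\delta(\varepsilon)=1-\frac{e^{\varepsilon/2}}{2\pi}\operatorname{Re}\int_{-T}^T\frac{\widehat H(t)e^{-\mathrm it\varepsilon}}{t^2+1/4}\,dt.\tag{3.3}$$
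Since $|H|\le1$ and $\int(t^2+1/4)^{-1}dt=2\pi$, this estimate has accuracy $\Delta+1/(\pi T)$.

### 3.2 Tame mechanisms

In place of Cramér's condition, we use a condition that admits discrete distributions.

**Definition 3.3.** A mechanism is *$K$-tame*, where $K\ge1$, if
$$|e^{\mathrm itz}-e^{\mathrm itz'}|^2\le K^2(1-|\varphi(t)|^2)\qquad\text{for all }t\in\mathbb R\text{ and }z,z'\in\operatorname{supp}Z.$$

For an $(\varepsilon_0,\delta_0)$-DP guarantee, $Z$ is uniform on $\{\pm\varepsilon_0\}$ and
$$H(t)=\frac{1-\delta_0}{\cosh(\varepsilon_0/2)}\cos(\varepsilon_0t).\tag{3.4}$$
Thus **every $(\varepsilon_0,\delta_0)$-DP guarantee is $2$-tame**.

For other mechanisms there is a simple criterion. Call $d$ a *$\beta$-step* if some measure of mass $\beta$ and its translate by $d$ are both bounded above by the law of $Z$.

**Lemma 3.4.** *If any two points of $\operatorname{supp}Z$ differ by a sum of at most $\ell$ $\beta$-steps, the mechanism is $(2\ell/\sqrt\beta)$-tame.*

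## 4 Lifted Edgeworth Accountant

### 4.1 Expansion for mechanisms without gaps

We use the exponential form of the Edgeworth expansion, which leaves the truncated cumulant series in the exponent. Let $\kappa_j$ denote the $j$-th cumulant.

**Lemma 4.1.** *Let $B\ge24$ and $k\ge2$. For any finite family of real random variables with $|U_i|\le1/B$, put $A_k=\sum_i\sum_{j=1}^k\mathrm i^j\kappa_j(U_i)/j!$. Then $\operatorname{Re}A_k\le0$ and*
$$\Big|\prod_i\mathbb Ee^{\mathrm iU_i}-e^{A_k}\Big|\le3(2/B)^{k-1}.$$

The bound does not depend on the number of variables. When supports have no gaps, little else is needed.

**Proposition 4.2.** *Let $B\ge24$, $k\ge2$ and $L\ge1$. Suppose the mechanisms are $K$-tame and each $\operatorname{supp}Z_i$ is an interval. Let $E$ index the $\lceil4K^2B^2L\rceil$ longest intervals, and let $w$ be the largest remaining length (zero if none remain). Then*
$$\widehat H(t)=\mathbf 1\{|t|w\le1/B\}\prod_{i\in E}H_i(t)\prod_{i\notin E}\rho_i\exp\Big(\sum_{j=1}^k\frac{(\mathrm it)^j}{j!}\kappa_j(Z_i)\Big)$$
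*is within $\max\{e^{-L},3(2/B)^{k-1}\}$ of $H$ on all of $\mathbb R$.*

With gaps, as in (3.4), the transform can return to its maximum modulus at high frequencies. An expansion around $t=0$ misses these returns.

### 4.2 Lifting the privacy loss

Fix $K,L,T\ge1$ and integers $k\ge2$ and $b\ge\max\{28,2\sqrt{\log_2(KLT)}\}$. Set
$$B=2^b,\qquad h=\frac1{TB^6},\qquad N=\frac{5KL}h,\qquad M=\frac{B^{3/2}}2,$$
$$G=\lceil K^2LB^{10}\rceil,\qquad r=\Big\lfloor15+\frac{2\log_2(KLT)}b\Big\rfloor,\qquad D=\binom{k+r+1}k.$$
Vector norms are Euclidean. We write $[\theta]$ for the representative of $\theta$ modulo $2\pi$ in $(-\pi,\pi]$, applied coordinatewise to vectors.

A list $g\in\mathbb Z^n$ is *dissociated* if its $2^n$ subset sums are distinct. A *relation* of $g$ is a vector $v\in\mathbb Z^n$ with $\langle v,g\rangle=0$.

**Lemma 4.3.** *Let $g\in\mathbb Z^n$ be dissociated, with entries in $[-N,N]$. Then $n\le b^2\le B/4$, and the following can be done deterministically in time $b^{O(1)}$.*

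1. *Find relations of norm at most $M$ whose orthogonal complement in $\mathbb R^n$ has dimension at most $r$.*
2. *Given an integer $y\in[-N,N]$, either reject it or return $u\in\mathbb Z^n$ with $\langle u,g\rangle=y$ and $\|u\|\le M$. If $y$ is rejected, then $(g,y)$ is dissociated.*

For each mechanism choose $z_i\in\operatorname{supp}Z_i$, and round to write
$$Z_i=z_i+hJ_i+R_i,\qquad J_i\in\mathbb Z,\quad|R_i|\le h/2.$$
We keep the remainder $R_i$, so the rounding causes no error.

**Algorithm 1 (LEA).** Start with empty lists $g^{(1)},\dots,g^{(G+1)}$, an empty set $E$, and the polynomial $\Gamma=0$. For each mechanism $i$:

1. If $\rho_1\cdots\rho_i\le e^{-L}$, stop and output $\widehat H=0$.
2. For $s=1,\dots,G+1$ in order, test every value of $J_i$ against $g^{(s)}$ using Lemma 4.3. At the first rejection, append the rejected value to that list, *retain* the mechanism in $E$, and move to the next mechanism.
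3. If nothing is rejected, *absorb* the mechanism. Let $u_i(y)$ be the vector that the last list returns for the value $y$. Define the *lifted PLLR* $W_i=(u_i(J_i),R_i)$, and add to $\Gamma$ the polynomial
$$\Gamma_i(x,t)=\log\rho_i+\mathrm itz_i+\sum_{j=1}^k\frac{\mathrm i^j}{j!}\,\kappa_j\big(\langle(x,t),W_i\rangle\big).$$

When a list grows, earlier vectors are padded with zeros. Write $g=g^{(G+1)}$. Let $V$ be the orthogonal complement of all the relations that Lemma 4.3 finds for $g$ and its earlier versions.

Only the restriction of $\Gamma$ to $x\in V$ is stored, in an orthonormal basis, so it has at most $D$ coefficients. When $g$ grows, the new $V$ lies in $V_{\rm old}\times\mathbb R$. The stored polynomial is then updated by a linear substitution.

**Definition 4.4** (LEA estimate). Let $x(t)=[thg]$ and $\mathcal R=\{t:|t|\le T,\ \|x(t)\|\le B^{-3}\}$. Unless Step 1 has stopped the algorithm, the estimate is (3.3) with
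$$\widehat H(t)=\mathbf 1\{t\in\mathcal R\}\;e^{\Gamma(x(t),t)}\prod_{i\in E}H_i(t).$$

The first $G$ lists ensure that $H$ is negligible outside $\mathcal R$. Inside $\mathcal R$, the phase $t(Z_i-z_i)$ of an absorbed mechanism may be very large. Modulo $2\pi$, however, it is a small linear function of $W_i$, to which Lemma 4.1 applies.

### 4.3 Finite-sample guarantees

**Theorem 4.5.** *For any finite sequence of $K$-tame mechanisms, we have $x(t)\in V$ for all $t\in\mathcal R$, and*
$$\sup_{|t|\le T}|\widehat H(t)-H(t)|\le\Delta:=\max\{e^{-L},\,3(2/B)^{k-1}\}.$$
*Hence the LEA has accuracy $\Delta+1/(\pi T)$. It retains at most $K^2LB^{11}$ mechanisms and stores $O(K^2LB^{11}+D)$ further numbers. If $Z_i$ has finite support, processing it takes $|\operatorname{supp}Z_i|\cdot O(K^2LB^{11}+(bD)^{O(1)})$ operations.*

Increasing $B$ retains more mechanisms, but lowers both the dimension and the required order. Balancing these costs gives the square root in the exponent. For a large absolute constant $C$, put
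$$S(K,\eta)=K^2\exp\big(C\sqrt{\log(K/\eta)}\big).$$

**Corollary 4.6.** *Suitable parameters give the following guarantees.*

1. *Accuracy $\eta$ is achieved by storing at most $S(K,\eta)$ mechanisms and numbers. For $(\varepsilon_i,\delta_i)$-DP guarantees, memory and update time are $\exp(O(\sqrt{\log(1/\eta)}))$.*
2. *Fix $K$ and $A,\gamma>0$. For large $m$, accuracy $m^{-A}$ is achieved with at most $m^\gamma$ retained mechanisms and $k,r=O(1+A/\gamma)$.*
3. *Fix $\gamma\in(0,1)$, and let $\tau\in(0,1)$. For $(\varepsilon_i,\delta_i)$-DP guarantees, memory and update time $O_\gamma(\tau^{-\gamma}\log^{O(1/\gamma)}(4/\eta))$ suffice for an estimate satisfying*
$$\delta(\varepsilon+\tau)-\eta e^{\varepsilon/2}\le\widehat\delta(\varepsilon)\le\delta(\varepsilon-\tau)+\eta e^{\varepsilon/2}\qquad(\varepsilon\ge0).$$

Part 3 is the type of guarantee used in [9, 10], whose bounds are linear in $1/\tau$.

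### 4.4 Implementation

The stored coefficients need only moderate precision. On $\mathcal R$, each monomial is at most $T^k$ in modulus, and $D\le N^k$. Rounding the coefficients after every update to $O(k\log N+\log m)$ binary places therefore changes $\Gamma(x(t),t)$ by at most $1/N$ in total.

To read off $\widehat\delta(\varepsilon)$, apply the trapezoidal rule to (3.3) with step $\pi/(2L)$. By Poisson summation, the same rule applied to (3.1) returns $\sum_{j\in\mathbb Z}F(\varepsilon+4Lj)$. We have $0\le F(\varepsilon)\le e^{-|\varepsilon|/2}$. So this sum is $F(\varepsilon)+O(e^{-L})$ for $|\varepsilon|\le2L$, and elsewhere $F$ can be estimated by zero.

Truncating at $T$ and replacing $H$ by $\widehat H$ adds an error $O(\Delta+1/T)$. A query thus costs $O(LT)$ evaluations of $\widehat H$, which can be made one at a time.

### 4.5 Sparsifying a composition

The summary can also be turned back into a composition of mechanisms.

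**Theorem 4.7.** *Given $K$-tame mechanisms and $\eta\in(0,1/2]$, there are integers $w_i\ge0$, at most $S(K,\eta)$ of them nonzero, with the following property. The composition that uses mechanism $i$ exactly $w_i$ times approximates the original privacy curve to accuracy $\eta$.*

### 4.6 Extension to other mechanisms

**Proposition 4.8.**

1. *Fix $\sigma_0>0$. Consider a Gaussian, Poisson-subsampled Gaussian or discrete Gaussian mechanism with noise parameter $\sigma\ge\sigma_0$. Its transform is uniformly within $\eta/m$ of that of a $K$-tame mechanism, where $K=\exp(O_{\sigma_0}(\sqrt{\log(m/\eta)}))$. Hence $m$ such mechanisms can be accounted to accuracy $\eta$ in memory $\exp(O_{\sigma_0}(\sqrt{\log(m/\eta)}))$.*
2. *Laplace mechanisms with arbitrary parameters can be accounted in one pass to accuracy $\eta$, with memory and update time $\exp(O(\sqrt{\log(1/\eta)}))$.*

For subsampled Gaussian noise, as in NoisySGD, the supports are intervals and Proposition 4.2 already suffices. A composition drawn from several families is handled by multiplying their estimates of $H$.

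## 5 Optimality

Let $\mathsf{Bits}(\eta)$ be the least code length that allows the curve of every composition of $(\varepsilon_i,\delta_i)$-DP guarantees to be recovered to accuracy $\eta$. There is no restriction on $m$, on the parameters, or on the time spent encoding and decoding.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\eta$,*
$$\exp\big(c\sqrt{\log(1/\eta)}\big)\le\mathsf{Bits}(\eta)\le\exp\big(C\sqrt{\log(1/\eta)}\big).$$
*The lower bound holds even if all $\delta_i=0$, the $\varepsilon_i$ agree up to a factor $1+o(1)$, $\sum_i\varepsilon_i\le1$, and the curve is required only on $[0,1]$. Moreover, Theorem 4.7 needs $\exp(\Omega(\sqrt{\log(1/\eta)}))$ distinct mechanisms when $K=2$.*

The lower bound writes an arbitrary family of $d$-element subsets of $\{1,\dots,2d\}$ into the digits of the $\varepsilon_i$. Mixed differences of $\log\varphi$ then recover the family from a curve of accuracy $2^{-O(d^2)}$.

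The factor $K^2$ in $S(K,\eta)$ is also necessary.

**Proposition 5.2.** *For each $n\ge2$, there are $n$ fixed $\sqrt{2n}$-tame mechanisms such that encoding compositions of their subsets to accuracy $1/(200n^2)$ requires $n$ bits.*

In particular, a subpolynomial bound cannot hold for all mechanisms without some hypothesis such as tameness.

## 6 Discussion

Cumulant-based accounting can be made arbitrarily accurate, with certified error, once the cumulants are taken in a lifted space. For optimal composition, this gives summaries of the smallest possible size, up to the constant in the exponent.

The results are theoretical and have three limitations. First, our constants are very large, and Algorithm 1 as stated does not compete with FFT software at ordinary tolerances. Second, although updates take subpolynomial time, reading off a value of the curve takes time $\eta^{-1-o(1)}$. Third, the multiplicities in Theorem 4.7 come from a pigeonhole argument, and we do not know how to find them efficiently.

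It would be interesting to determine the constant in Theorem 5.1, and to find a version of the lifting that is practical.

# Appendix

## A Proofs in Section 3

**Proof of Proposition 3.2.** Where $pq>0$,
$$\min(q,e^\varepsilon p)=e^{\varepsilon/2}\sqrt{pq}\,e^{-|\log(q/p)-\varepsilon|/2},$$
and elsewhere the minimum is zero. Integrating gives the first equality in (3.1). The second holds because $e^{-|x|/2}$ has Fourier transform $(t^2+1/4)^{-1}$.

Next, $\rho\,\mathbb Ee^{\pm Z/2}\le1$, so Jensen's inequality gives $|\mathbb EZ|\le2\lambda$. Convexity of $\cosh\sqrt x$ gives $\cosh(\frac12\sqrt{\mathbb EZ^2})\le e^\lambda$. Comparing derivatives shows that $\log\cosh y\ge\sqrt{1+y^2}-1$, and (3.2) follows. ∎

**Proof of Lemma 3.4.** Let the measure $\nu$ witness a $\beta$-step $d$. Inserting $\varphi(t)$ between the two exponentials gives
$$\beta|e^{\mathrm itd}-1|^2=\int|e^{\mathrm it(z+d)}-e^{\mathrm itz}|^2d\nu(z)\le4\,\mathbb E|e^{\mathrm itZ}-\varphi(t)|^2=4(1-|\varphi(t)|^2).$$
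Now apply the triangle inequality along the steps. ∎

## B Proofs in Section 4

### B.1 Proofs of Lemma 4.1 and Proposition 4.2

Let $\sigma_i^2=\operatorname{Var}U_i\le B^{-2}$. For complex $|s|\le B/2$, we have $|s(U_i-\mathbb EU_i)|\le1$. Hence
$$|\mathbb Ee^{s(U_i-\mathbb EU_i)}-1|\le\tfrac34|s|^2\sigma_i^2\le\tfrac3{16}.$$
The logarithm of this expectation is therefore analytic on the disc, and bounded there by $|s|^2\sigma_i^2$. Cauchy's estimate gives
$$|\kappa_j(U_i)|/j!\le\sigma_i^2(2/B)^{j-2}\qquad(j\ge3).\tag{B.1}$$

Put $\Sigma=\sum_i\sigma_i^2$, and let $A_\infty$ be the full series, so that $e^{A_\infty}=\prod_i\mathbb Ee^{\mathrm iU_i}$. Both $A_k$ and $A_\infty$ have real part at most $-\Sigma/2+4\Sigma/B\le-\Sigma/3$. Thus
$$|e^{A_\infty}-e^{A_k}|\le e^{-\Sigma/3}\cdot2\Sigma(2/B)^{k-1}\le3(2/B)^{k-1},$$
which proves the lemma.

For the proposition, if $|t|w\le1/B$, apply the lemma to $U_i=t(Z_i-\mathbb EZ_i)$ for $i\notin E$. Otherwise each retained support contains two points at distance $1/(B|t|)$. Tameness gives $1-|\varphi_i(t)|^2\ge1/(2K^2B^2)$ for $i\in E$. The general bound
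$$|H(t)|\le\exp\Big(-\tfrac12\sum_i(1-|\varphi_i(t)|^2)\Big)\tag{B.2}$$
then yields $|H(t)|\le e^{-L}$. ∎

### B.2 Proof of Lemma 4.3

Counting subset sums gives $2^n\le nN+1$. Hence $n\le2\log_2N\le b^2/2+12b+6\le b^2\le B/4$. In particular, $\sqrt nB\le M$. If $n=0$, accept only $y=0$. Assume now that $n\ge1$.

We use the following properties of LLL reduction [14, §1]. Given a basis of a sublattice of $\mathbb Z^n$, it returns a new basis in polynomial time such that:

- the Gram–Schmidt coefficients have modulus at most $1/2$;
- the Gram–Schmidt lengths satisfy $\beta_{j+1}\ge\beta_j/\sqrt2$;
- no product $\beta_1\cdots\beta_j$ exceeds its value for the input basis.

The last property holds because size reduction leaves these products unchanged, while a swap decreases one of them and preserves the others.

The relations of $g$ form a lattice of rank $n-1$. Using the Hermite normal form, which is computable in polynomial time [12], choose a basis whose first $j$ vectors generate the relations among $g_1,\dots,g_{j+1}$, for every $j$. That sublattice has determinant
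$$\frac{\|(g_1,\dots,g_{j+1})\|}{\gcd(g_1,\dots,g_{j+1})}\le\sqrt nN\le X:=KLTB^7.$$
Apply LLL to obtain $v_1,\dots,v_{n-1}$. Gram determinants of independent integer vectors are positive integers, so
$$1\le\beta_1\cdots\beta_j\le X\qquad\text{for every }j.$$
Our choice of $b$ ensures $2\log_2X\le b^2$.

*Part 1.* Let $j_0\ge0$ be maximal with $\beta_1,\dots,\beta_{j_0}\le B$. Then $v_1,\dots,v_{j_0}$ have norm at most $\sqrt nB\le M$. These are the relations we return.

Put $d=n-1-j_0$, and suppose $d\ge1$. Since $\beta_{j_0+1}>B$, we have $\beta_{j_0+l}>\sqrt B$ for $1\le l\le d':=\min(d,b)$. The product of these lengths is at most $X$, so $d'<2(\log_2X)/b\le b$. Therefore $d'=d$, and
$$n-j_0=d+1\le r,\qquad\beta_j>\sqrt B\ \text{ for all }j>j_0.\tag{B.3}$$
Both statements are trivial when $d=0$.

*Part 2.* Use Euclid's algorithm to find an integer solution of $\langle u,g\rangle=y$, and reject if there is none. Subtract integer multiples of $v_{n-1},\dots,v_1$ in turn, so that the component of $u$ in the $j$-th Gram–Schmidt direction has length at most $\beta_j/2$. This is Babai's nearest-plane procedure. Return $u$ if $\|u\|\le M$, and reject otherwise.

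Suppose some $u^*\in\{0,\pm1\}^n$ solves the equation. Then $u-u^*$ is a relation. If it is nonzero, let $v_j$ be the last basis vector that occurs in it. Its $j$-th Gram–Schmidt component gives $\beta_j\le\beta_j/2+\sqrt n$. So $\beta_j\le\sqrt B$, and $j\le j_0$ by (B.3).

Thus $u$ and $u^*$ have the same projection orthogonal to $v_1,\dots,v_{j_0}$, and
$$\|u\|^2\le j_0B^2/4+n\le M^2.$$
A rejected $y$ is therefore not a $\{0,\pm1\}$-combination of $g$, so $(g,y)$ is dissociated. ∎

### B.3 Proof of Theorem 4.5

If Step 1 stops the algorithm, then $|H|\le e^{-L}$ and the error bound holds. The mechanisms that reach Step 2 satisfy $\sum_i\lambda_i<L$. For these, (3.2) gives $\mathbb EZ_i^2\le12L\lambda_i$. Letting $t\to0$ in Definition 3.3 gives
$$\operatorname{diam}\operatorname{supp}Z_i\le K\sqrt{\operatorname{Var}Z_i}\le4KL.\tag{B.4}$$
Hence $|J_i|\le N$. By induction, all lists are dissociated and Lemma 4.3 applies to them.

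*Size and time.* Each retained mechanism contributes one entry to one list. So $|E|\le(G+1)B/4\le K^2LB^{11}$. Each support point requires at most $G+1$ tests. Computing its contribution to the joint moments, converting moments to cumulants, and changing the basis of $V$ take $(bD)^{O(1)}$ operations.

*Frequencies outside $\mathcal R$.* We claim that, for $|t|\le T$,
$$\sum_{i\in E}(1-|\varphi_i(t)|^2)\le2L\quad\Longrightarrow\quad t\in\mathcal R.\tag{B.5}$$
Under this hypothesis, there is a list $s\le G$ whose mechanisms contribute at most $2L/G\le2K^{-2}B^{-10}$ to the sum.

If mechanism $i$ contributed the entry $y$ to this list, then $hy$ is within $h/2$ of a difference of two points of $\operatorname{supp}Z_i$. Tameness and the inequality $|[\theta]|\le\frac\pi2|e^{\mathrm i\theta}-1|$ give
$$|[thy]|\le\frac\pi2K\sqrt{1-|\varphi_i(t)|^2}+\frac12B^{-6}.$$
Distinct entries come from distinct mechanisms, and there are at most $B/4$ entries. Therefore $\|[thg^{(s)}]\|\le3B^{-5}$.

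Every entry $y$ of the last list $g$ was first accepted by list $s$. Thus $y=\langle u,g^{(s)}\rangle$ for an integer vector with $\|u\|\le M$, and $|[thy]|\le3MB^{-5}$. It follows that
$$\|x(t)\|\le\tfrac12\sqrt B\cdot3MB^{-5}<B^{-3},$$
which proves (B.5). By (B.2), $|H|\le e^{-L}$ on $[-T,T]\setminus\mathcal R$.

*Frequencies in $\mathcal R$.* Let $v$ be one of the relations defining $V$. Then
$$\langle v,x(t)\rangle\equiv th\langle v,g\rangle=0\pmod{2\pi},\qquad|\langle v,x(t)\rangle|\le MB^{-3}<2\pi.$$
So the inner product vanishes, and $x(t)\in V$.

For an absorbed mechanism, put $U_i=\langle(x(t),t),W_i\rangle$. Then
$$U_i\equiv thJ_i+tR_i=t(Z_i-z_i)\pmod{2\pi},\qquad|U_i|\le MB^{-3}+\tfrac12B^{-6}\le1/B.$$
Consequently $H_i(t)=\rho_ie^{\mathrm itz_i}\mathbb Ee^{\mathrm iU_i}$ exactly. Apply Lemma 4.1, and multiply by the remaining factors, all of which have modulus at most one. ∎

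### B.4 Proof of Corollary 4.6

*Part 1.* Take $T=1/\eta$, $L=\log(2/\eta)$, the least admissible $b$, and $k=b$. Then $b=O(\sqrt{\log(K/\eta)})$ and $(b-1)^2\ge\log_2(8/\eta)$, so $\Delta\le\eta/2$. Also $L\le B$, $r\le15+b/2$ and $D\le2^{k+r+1}=B^{O(1)}$.

*Part 2.* Take $T=m^A$, $L=\log(2T)$, $b=\lfloor(\gamma/12)\log_2m\rfloor$ and $k=\lceil13A/\gamma\rceil+2$. For large $m$, this $b$ is admissible, $\Delta\le1/(2T)$, $K^2LB^{11}\le m^\gamma$ and $r\le15+25A/\gamma$.

*Part 3.* Take $K=2$, $L=\log(4/\eta)$, $T=2L/\tau$ and $k=\lceil L\rceil+1$. With $\gamma'=\gamma/11$, take $b=\lceil\gamma'\log_2(KLT)+28/\gamma'\rceil$. Then $\Delta=e^{-L}$, $r=O(1/\gamma)$ and $D\le(k+1)^{r+1}$, which gives the stated costs.

Let $\xi$ be standard normal, $s=\tau/\sqrt{2L}$ and $\bar\delta(\varepsilon)=\mathbb E\delta(\varepsilon+s\xi)$. Monotonicity of $\delta$ gives
$$\delta(\varepsilon+\tau)-e^{-L}\le\bar\delta(\varepsilon)\le\delta(\varepsilon-\tau)+e^{-L}.$$
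Passing from $\delta$ to $\bar\delta$ multiplies the integrand in (3.1) by $e^{s^2(1/2-\mathrm it)^2/2}$. This factor has modulus at most $2$ everywhere, and at most $2e^{-L}$ for $|t|>T$. Inserting it into (3.3) therefore estimates $\bar\delta$ to accuracy $2e^{-L}$. ∎

### B.5 Proof of Theorem 4.7

**Lemma B.1.** *Let $a_1,\dots,a_m$ lie in a real normed space of dimension $d\ge1$, with $\sum_i\|a_i\|\le W$ and $W\ge1$. For $\zeta\in(0,1/2]$, there are integers $w_i\ge0$, only $O(d\log(dW/\zeta))$ of them nonzero, with $\|\sum_i(w_i-1)a_i\|\le\zeta$.*

*Proof.* In an Auerbach basis, $\|a\|_\infty\le\|a\|\le d\|a\|_\infty$. After replacing $\zeta$ by $\zeta/d$, we may assume that the norm is $\ell_\infty$.

Consider first the vectors of norm at most $\zeta/(2d)$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $d$ of them. Rounding its coefficients down costs at most $\zeta/2$.

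There are $m'\le2dW/\zeta$ other vectors, and we may assume $m'\ge1$. Round each to the nearest point $\widetilde a_i$ of $\frac\zeta{2m'}\mathbb Z^d$. Among the nonnegative integer solutions of
$$\sum w_i=m',\qquad\sum w_i\widetilde a_i=\sum\widetilde a_i,$$
choose one of minimal support size $s$. It has error at most $\zeta/2$ for the unrounded vectors.

No two distinct subsets of its support can have both the same size and the same sum of the $\widetilde a_i$. Otherwise we could remove their intersection and shift weight from one to the other until some weight vanished. Hence $2^s\le(2sY+1)^{d+1}$, where $Y=2m'W/\zeta+1$. This gives $s=O(d\log(dY))$. ∎

Now run Algorithm 1 with the parameters of Corollary 4.6(1). If it stops early, repeat one mechanism with $\rho_i<1$ until the affinity is at most $e^{-L}$. Both functions $F$ then take values in $[0,e^{-L}]$, and we are done.

Otherwise set $w_i=1$ for $i\in E$. For absorbed $i$, regard $\Gamma_i(x(t),t)$ as a function on $\mathcal R$ with the supremum norm. These functions lie in a real space of dimension at most $2D$. By (B.1),
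$$|\Gamma_i(x(t),t)|\le\lambda_i+|tz_i+\mathbb EU_i|+\operatorname{Var}U_i.$$
We bound the sum of their norms in two cases.

- If $J_i=0$ almost surely, then $U_i=t(Z_i-z_i)$, and (3.2) bounds the right side by $15T^2L\lambda_i$.
- Otherwise (B.4) gives $\mathbb EZ_i^2\ge h^2/(4K^2)$. Since $\sum_i\mathbb EZ_i^2\le12L^2$, there are at most $2N^2$ such indices. Each has $|z_i|\le2L+4KL$, and so $\|\Gamma_i\|\le N$.

Thus $\sum_i\|\Gamma_i\|\le3N^3$. Lemma B.1 gives multiplicities with support size $O(D\log(DN/\eta))=B^{O(1)}$ such that $\Gamma'=\sum w_i\Gamma_i$ is within $\eta$ of $\Gamma$ on $\mathcal R$.

Both frequency estimates in Appendix B.3 apply to the new composition, with the same retained mechanisms, lists and lifts, and with $\Gamma'$ in place of $\Gamma$. Since $\operatorname{Re}\Gamma\le0$ and $\operatorname{Re}\Gamma'\le0$ on $\mathcal R$, we have $|e^\Gamma-e^{\Gamma'}|\le\eta$ there. The two curves therefore agree to accuracy $3\eta$. Replace $\eta$ by $\eta/3$. ∎

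### B.6 Proof of Proposition 4.8

*Part 1.* Replace all outputs outside a set $O$ by a symbol that reveals the hypothesis. This conditions the midpoint law on $O$ and changes $H$ by at most $\int_{O^c}\sqrt{pq}$. For the sets below, Gaussian tail bounds make this at most $\eta/m$, with $1\le a=O(\sqrt{\log(m/\eta)})$. Constants may depend on $\sigma_0$.

For sampling rate $\omega\in(0,1]$ and $\mu=1/\sigma$, the subsampled Gaussian pair is $P=\mathcal N(0,1)$ and $Q=(1-\omega)P+\omega\mathcal N(\mu,1)$. Its log-likelihood ratio is
$$\ell(y)=\log(1-\omega+\omega e^{\mu y-\mu^2/2}).$$
Take $O=[-a,a]$ and put $w=\ell'(0)$. Since $0\le(\log\ell')'\le\mu$, the support of $Z$ is an interval of length at most $2awe^{\mu a}$.

On $[0,1]$, the midpoint density of $y$ is bounded below and $w\le\ell'\le we^\mu$. So $Z$ has density $\Omega(1/w)$ on an interval of length $w$, and every $|d|\le w/2$ is an $\Omega(1)$-step. Lemma 3.4 gives $K=O(ae^{\mu a})$.

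For a discrete Gaussian and its translate by an integer $\mu$, the midpoint law on $\mathbb Z$ is proportional to $e^{-(y-\mu/2)^2/(2\sigma^2)}$, and $Z$ is affine in $y$. Take $O=\{|y-\mu/2|\le a\lceil\sigma\rceil\}$. The $2\lceil\sigma\rceil$ integers nearest $\mu/2$ each have mass $\Omega(1/\sigma)$. Integer shifts of $y$ by at most $\lceil\sigma\rceil$ therefore give $\Omega(1)$-steps, and $K=O(a)$.

All transforms have modulus at most one, so the $m$ modifications change their product by at most $\eta$. Apply Corollary 4.6(1) and rescale $\eta$.

*Part 2.* For $\mathrm{Lap}(0,1)$ against $\mathrm{Lap}(\mu_i,1)$, with $\mu_i>0$ and $t\ne0$, direct integration gives
$$H_i(t)=e^{-\mu_i/2-\mathrm i\mu_it}\big(1+\alpha(t)(e^{2\mathrm i\mu_it}-1)\big),\qquad\alpha(t)=\frac12+\frac1{4\mathrm it}.$$
Also $\lambda_i=\mu_i/2-\log(1+\mu_i/2)=\Omega(\min\{\mu_i^2,1\})$.

Take $K=2$ and $T=1/\eta$. Let $L$ be a large multiple of $\log(2/\eta)$, and let $k=b$ be a large multiple of $\sqrt L$. Stop as before if $\sum\lambda_i\ge L$. Retain the $O(LB^2)$ mechanisms with $\mu_i>1/B$. The others satisfy $\sum\mu_i^2=O(L)$. Send them through Step 2 of Algorithm 1 as uniform variables on $\{\pm\mu_i\}$, with $z_i=-\mu_i$.

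For absorbed $i$, the lift of the point $\mu_i$ defines a linear form $\theta_i(x,t)$. On $\mathcal R$ it satisfies $\theta_i\equiv2\mu_it\pmod{2\pi}$ and $|\theta_i|\le1/B$. For the absorbed mechanisms, store $\sum\mu_i$ and the polynomials $\sum_i\theta_i^j$ for $1\le j\le k$, restricted to $x\in V$.

When $\mu_i\le1/B$, the true midpoint PLLR has atoms of mass at least $1/3$ at $\pm\mu_i$. Hence $1-|\varphi_i(t)|^2\ge\frac49\sin^2(\mu_it)$. By (B.2) and (B.5), for $|t|\le T$ we have $|H(t)|\le e^{-\Omega(L)}$ if $t\notin\mathcal R$ or if $\sum\theta_i^2>L$. Output zero at these frequencies.

At the remaining frequencies, put $Y=\max(1,1/|t|)\ge|\alpha(t)|$. If $|t|<1$, then $\theta_i=2\mu_it$ exactly, because the two sides are small and congruent. In all cases, therefore, $Y|\theta_i|\le2/B$ and $\sum(Y\theta_i)^2=O(L)$.

The function $\log(1+\alpha(t)(e^{\mathrm i\theta}-1))$ is analytic and bounded by $1$ on $|\theta|\le1/(4Y)$. By Cauchy's estimate, its Taylor remainders after degree $k$ at the points $\theta_i$ sum to $O(L(8/B)^{k-1})\le\eta/4$. The sum of the Taylor polynomials is determined by the stored power sums. Exponentiating estimates $H$ within $\eta/2$, and Section 3.1 completes the proof. ∎

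## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** We show that a composition with $s\ge1$ distinct guarantees can be encoded to accuracy $O(\eta)$ in $O(s\log(1/\eta))$ bits. Theorem 4.7 then gives the upper bound. Together with the lower bound below, this encoding also proves the last assertion of the theorem.

By (3.4), $H(t)=\rho\prod_{j\le s}\cos^{w_j}(\varepsilon_jt)$. Put $T=1/\eta$ and $L=\log(2/\eta)$. If $\rho\le e^{-L}$, encode $\widehat H=0$. Otherwise (3.2) gives $\sum w_j\varepsilon_j^2\le12L^2$.

Replace the factors with $\varepsilon_j<\eta^4$ by $e^{-vt^2/2}$, where $v$ is their contribution to this sum. Since $|\cos y-e^{-y^2/2}|\le y^4$, the error on $[-T,T]$ is $O(\eta)$. The remaining multiplicities total at most $12L^2\eta^{-8}$. Record them, and round $\rho$, $v$ and the remaining $\varepsilon_j$ to multiples of $\eta^{12}$. This adds a further error $O(\eta)$, and Section 3.1 applies.

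**Lower bound.** Let $d\ge2$ be even, $A=8^{d+1}$ and $n=\binom{2d}d$, so that $2^d\le n\le4^d$. For each $d$-element set $U\subset\{1,\dots,2d\}$, define
$$\varepsilon_U=\frac1{2n}\Big(1+\sum_{l\in U}A^{-l}\Big).$$
For each family $\mathcal A$ of such sets, compose the $(\varepsilon_U,0)$-DP guarantees with $U\in\mathcal A$. These $2^n$ compositions meet the restrictions in the theorem. We show that any two of their curves differ by at least $A^{-6d}$ somewhere on $[0,1]$.

*Step 1: reading the digits.* For $I\subset\{1,\dots,2d\}$ with $|I|\le d$, put
$$t_I=4\pi n\sum_{j\in I}A^{j-1}\le A^{2d}.$$
Then
$$\varepsilon_Ut_I\equiv2\pi\sum_{j\in I}y_j(U)\pmod{2\pi},\qquad\text{where }\ y_j(U)=\sum_{l\in U,\ l\ge j}A^{j-1-l}.$$
Here $y_j(U)\in[1/A,2/A]$ if $j\in U$, and $y_j(U)\in[0,2/A^2]$ otherwise. In particular,
$$\varphi_{\mathcal A}(t_I)\ge1-\tfrac n2(4\pi d/A)^2\ge\tfrac12.$$

*Step 2: recovering the family.* Let $\Psi(y)=-\log\cos(2\pi y)$. For a $d$-element set $U_0$, form the mixed difference
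$$X(\mathcal A)=-\sum_{I\subset U_0}(-1)^{d-|I|}\log\varphi_{\mathcal A}(t_I).$$
Applying the fundamental theorem of calculus $d$ times gives
$$X(\mathcal A)=\sum_{U\in\mathcal A}\ \prod_{j\in U_0}y_j(U)\int_{[0,1]^{U_0}}\Psi^{(d)}\Big(\sum_{j\in U_0}s_jy_j(U)\Big)ds.$$
The product formula for the cosine yields
$$\Psi^{(d)}(y)=(d-1)!\sum_{\nu\in2\mathbb Z+1}(\nu/4-y)^{-d}.$$
All terms are positive because $d$ is even. For $0\le y\le2d/A$, each is within a factor $2$ of its value at zero, since $A\ge32d^2$.

Put $\psi=\Psi^{(d)}(0)\ge1$. The term $U=U_0$, if present, is at least $\psi A^{-d}/2$. Every other $U$ misses some $j\in U_0$, so its term lies in $[0,\,2\psi\,2^dA^{-d-1}]$. All these other terms together contribute at most $2\psi\,8^dA^{-d-1}=\psi A^{-d}/4$.

If $U_0\in\mathcal A\setminus\mathcal A'$, it follows that $X(\mathcal A)-X(\mathcal A')\ge A^{-d}/4$. The mixed difference has $2^d$ terms, and both characteristic functions are at least $1/2$ at each $t_I$. So some $I\subset U_0$ satisfies
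$$|\varphi_{\mathcal A}(t_I)-\varphi_{\mathcal A'}(t_I)|\ge(2A)^{-d}/8.\tag{C.1}$$

*Step 3: separating the curves.* Let $\Delta_0=\sup_{[0,1]}|\delta_{\mathcal A}-\delta_{\mathcal A'}|$. Both functions $F$ are even. They agree outside $[-1,1]$, since the total budgets are at most $1$. Inverting (3.1) gives
$$|H_{\mathcal A}(t)-H_{\mathcal A'}(t)|\le2\Delta_0(t^2+1/4).$$
Both affinities are at least $1/2$, and $\varphi=H/H(0)$. Therefore
$$|\varphi_{\mathcal A}(t_I)-\varphi_{\mathcal A'}(t_I)|\le4\Delta_0(t_I^2+1/2)\le8\Delta_0A^{4d}.$$
With (C.1), this gives $\Delta_0\ge A^{-6d}=2^{-18d(d+1)}$.

Choose the largest even $d$ with $2^{-18d(d+1)}\ge4\eta$, so that $d=\Theta(\sqrt{\log(1/\eta)})$. Two curves with the same codeword differ by at most $2e^{1/2}\eta<4\eta$ on $[0,1]$. All $2^n$ compositions thus need different codewords, and $\mathsf{Bits}(\eta)\ge n\ge2^d$. ∎

### C.2 Proof of Proposition 5.2

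For $1\le j\le n$, let $Z_j$ equal $1+j/n$ with probability $1/n$ and $0$ otherwise. Put $\rho_j=(1+2/n)^{-1}$. Give each value $z$ the masses
$$p(z)=\rho_je^{-z/2}\,\mathbb P(Z_j=z),\qquad q(z)=\rho_je^{z/2}\,\mathbb P(Z_j=z).$$
Both totals are at most one. Placing the missing masses on two separate outputs gives a pair with affinity $\rho_j$ and midpoint PLLR $Z_j$. It is tame with $K^2=n^2/(n-1)\le2n$.

Compose the mechanisms in a set $\mathcal A\subset\{1,\dots,n\}$. A sum of two nonzero values exceeds $2$. So $\rho\,\mathbb P(Z=1+j/n)$ is at least $e^{-3}/n$ if $j\in\mathcal A$, and is zero otherwise.

Put $a=1/n$. Since $Z\in a\mathbb Z$, formula (3.1) gives, for $\varepsilon\in a\mathbb Z$,
$$2\cosh(a/2)F(\varepsilon)-F(\varepsilon+a)-F(\varepsilon-a)=2\sinh(a/2)\,\rho\,\mathbb P(Z=\varepsilon).$$
The functions $F$ of distinct sets therefore differ by more than $1/(100n^2)$ somewhere. Hence all $2^n$ sets need different codewords. ∎
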